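# Dimension Reduction when Only a Fraction of the Design Is Normal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li suggested protecting Sliced Inverse Regression (SIR) by screening out bad design points. Gather, Hilker and Becker doubted that this can be done in high dimension. We study the question when a proportion $\alpha$ of the design is normal and the other design points are arbitrary, with responses that follow the model.

Under a lattice hardness assumption, no polynomial-time rule that sees only the design and keeps half of the data gives SIR an error bound $\mathrm{poly}(d)\,n^{-c}$, even for $\alpha$ near one. Screening guided by the responses succeeds for every $\alpha>0$. Suppose that the number $K$ of directions is bounded, that the link has bounded variation in an affine invariant sense, and that each direction carries a fixed amount of signal. From polynomially many observations, a polynomial-time procedure then finds $K$ and estimates the directions without asymptotic bias. Its error has the optimal order $\sqrt{d/(\alpha n)}$ for $K=1$, and order $\mathrm{poly}(d)\,(\alpha n)^{-1/K}$, up to logarithms, for $K\ge2$. For fixed $\alpha$, the parameters of the normal part may be unknown. Under the same hardness assumption, bounded variation cannot be replaced by a Hölder condition of any order below one.

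AMS Subject Classifications: Primary 62F35; secondary 62H12, 68Q17.
Key words: Dimension reduction; Design outliers; Linearity condition; Computational complexity.

## 1 Introduction

Nonparametric regression on many variables becomes feasible when they act through a few linear combinations. Li (1991) expresses this by the model

$$y=g(B'x,e),\tag{1.1}$$

where $x\in\mathbb R^d$, the error $e$ is independent of $x$, the link $g$ is unknown, and $B$ is a $d\times K$ matrix of rank $K$. Its columns span the effective dimension reduction (edr) space $\mathcal B$. SIR standardizes $x$, cuts the range of $y$ into slices $I_1,\dots,I_H$, and takes principal components of the slice means. This is justified if $E(x\mid B'x)$ is linear, as it is for a normal design.

Gather, Hilker and Becker (1998) show that one observation can destroy SIR. The outlier in their Theorem 2.2 need not even violate (1.1), since it is displaced orthogonally to $\mathcal B$. Li had regarded such points as a minor difficulty, to be removed by inspecting the design. Gather et al. reply that this amounts to identifying outliers in high dimension. They construct a procedure with good breakdown properties for certain eigenvalues, and leave open the bias of the directions and the estimation of $K$.

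We treat these questions for $n$ independent observations, each of one of three unobserved types:

$$\begin{array}{lll}
\text{good point,}&\text{probability }\alpha:& x\sim N(\mu,\Sigma),\ y\text{ from (1.1)};\\
\text{bad design point,}&\text{probability }1-\alpha-\varepsilon:& x\sim Q,\ y\text{ from (1.1)};\\
\text{gross outlier,}&\text{probability }\varepsilon:& (x,y)\text{ from any law.}
\end{array}\tag{1.2}$$

Here $\Sigma$ is positive definite. The law $Q$ may depend on $B$ and $g$, and needs neither a density nor moments. Following Gather et al., we judge an estimate $\widehat B$ by the smallest canonical correlation $\varrho_K$ between $B'x$ and $\widehat B'x$ under $N(\mu,\Sigma)$. Our loss is $\Delta(\widehat B)=(1-\varrho_K^2)^{1/2}$.

The main result, Theorem 4.1, says that bad design points need cause no asymptotic bias, even if they make up 99% of the sample. It assumes bounded $K$, slice probabilities of bounded variation, a lower bound on the signal in each direction, and $\alpha n\ge d^C$. The procedure runs in polynomial time and also finds $K$. For $K=1$ it matches the optimal rate of a statistician who is handed the good points. A sufficiently small proportion of gross outliers adds a nearly linear term. Theorems 2.1 and 2.2 show, under a lattice hardness assumption, that efficient screening has to use the responses, and that Hölder links of order below one are out of reach.

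The closest earlier work is the following.

- Cook and Nachtsheim (1994) reweight the design towards an elliptical law, without using the responses.
- Hristache et al. (2001) and Ma and Zhu (2012) dispense with linearity for smooth links and regular designs in fixed dimension. Kakade et al. (2011) predict efficiently under any bounded design, for one index and a monotone Lipschitz link.
- General multi-index models are treated by Damian et al. (2025) and Diakonikolas et al. (2025) for normal designs, and by Diakonikolas et al. (2026) for log-concave ones. Das et al. (2026) allow adversarial contamination for a class of single-index models. Contamination that may violate the model leaves a positive bias in general.
- Klivans et al. (2025) learn classifiers when most of the data have been added by an adversary. Their exponent of $d$ grows as the target error decreases, whereas ours does not depend on the target error.
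- Added observations that obey the model have been studied, as semi-random data, in matrix completion (Cheng and Ge, 2018) and sparse recovery (Kelner et al., 2023).

We know of no earlier method with error $\mathrm{poly}(d)\,n^{-c}$ and polynomial running time for general links under (1.2) with $\varepsilon=0$ and fixed $\alpha<1$.

Section 2 contains the negative results. Section 3 introduces screening within slices of a provisional index. Section 4 builds a procedure on it and states the main theorem. The longer proofs are in the Appendix. Running times may depend polynomially on the bit length of the data and parameters, and rounding is ignored.

## 2 Limits of screening the design

Write $\gamma$ for the standard normal law in any dimension. We use the following assumption in this section only.

**(L)** Let $u$ be a hidden, uniformly distributed unit vector in $\mathbb R^d$. Independent pairs $(x,\phi)$ are observed, with $x\sim\gamma$. Either $\phi=d^3u'x+N(0,1/4)$ modulo $2\pi$ in all pairs, or $\phi$ is uniform and independent of $x$ in all pairs. No polynomial-time algorithm decides correctly with probability $2/3$ in both cases for all large $d$.

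This is the continuous learning with errors problem. Bruna et al. (2021) prove that an algorithm violating (L) would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

A *blind screening rule* computes weights $w_i\in[0,1]$ with $\sum w_i\ge n/2$ from $x_1,\dots,x_n$ alone. For binary $y$, weighted SIR returns $\widehat\beta_w=\Sigma_w^{-1}\mathrm{Cov}_w(x,y)$, where the subscript denotes weighted sample moments. In both theorems below, $K=1$, $B=\beta$ is a unit vector, $\varepsilon=0$, and $\mu=0$, $\Sigma=I$ are known.

**Theorem 2.1** *Assume (L), fix $\alpha<1$, and let $n\ge d^{50}$ be any polynomial in $d$. No polynomial-time blind screening rule achieves $E\Delta(\widehat\beta_w)\le d^{-40}$ for all large $d$, all $Q$ and $\beta$, and all responses $y=1\{\beta'x>c\}$ with $|c|\le3$.*

The exponents have not been optimized. What matters is that the obstruction persists at every polynomial sample size, which excludes all bounds of the form $d^Cn^{-c}$. For rough links it applies to every efficient estimator.

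**Theorem 2.2** *Assume (L), fix $\alpha<1$ and $\sigma\in[0,1)$, and let $n$ be any polynomial in $d$. Consider binary responses with $P(y=1\mid x)=G(\beta'x)$, where*

- *$|G(z)-G(\tilde z)|\le|z-\tilde z|^\sigma$ for all $z\neq\tilde z$;*
- *$G$ is constant on each side of $[-3,3]$;*
- *$G$ has $L_1(\gamma)$ distance at least $1/20$ from the constants.*

*No polynomial-time estimator achieves $\Delta\le d^{-21/(1-\sigma)}$ with probability $0.9$ for all large $d$ and all $Q$, $\beta$ and such $G$.*

Theorem 4.1 gives error $O(\sqrt{d/n})$ for the links of Theorem 2.1, and for those of Theorem 2.2 with $\sigma=1$.

**Remark 2.3** The obstruction is computational. Let $\alpha>1/2$. By the Vapnik–Chervonenkis bound, the good points have covariance matrix and vectors $\mathrm{Cov}(x,1\{b'x>c\})$ within $O_P(d/\sqrt n)$ of their normal values, uniformly in $b$ and $c$. An exhaustive search can select the subset of at least $n/2$ points that minimizes this deviation. SIR on that subset has error $O_P(d/\sqrt n)$ in Theorem 2.1. Li's proposal therefore works if time is unlimited.

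## 3 Screening within slices of the index

### 3.1 Conditions on the link

Fix the slices. Put $Y_h=1\{y\in I_h\}$, $g_h(z)=P(g(z,e)\in I_h)$ and $f_h(x)=g_h(B'x)$. Let $\mathrm{osc}_rG(z)$ be the supremum minus the infimum of $G$ on the open ball of radius $r$ about $z$. Let $\zeta\sim N(0,I_K)$.

**(V)** For every $h$, every invertible affine map $A$ of $\mathbb R^K$ and every $r>0$, we have $E\,\mathrm{osc}_r(g_h\circ A)(\zeta)\le Vr$.

**(S)** For every nonzero $a\in\mathbb R^K$ there is an $h$ such that $E|g_h(B'x)-G(B'x)|\ge\tau$ for all functions $G$ that are constant on the lines parallel to $a$. Here $x\sim N(\mu,\Sigma)$.

For $K=1$, condition (V) holds if each $g_h$ has total variation at most $V$. For any $K$, it holds with some $V$ if the $g_h$ are Lipschitz and constant outside a ball. By the tube volume bound of Wongkew (1993), it also holds if the sets $\{z:g(z,e)\in I_h\}$ are described by boundedly many polynomial inequalities of bounded degree. Jumps are thus allowed.

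Condition (S) quantifies the statement that no direction of $\mathcal B$ is superfluous for the sliced response. It admits symmetric links, which SIR itself misses.

### 3.2 The bias after screening

In this subsection $B'B=I$ and $f(x)=G(B'x)$, where $G:\mathbb R^K\to[0,1]$ satisfies $E\,\mathrm{osc}_rG(\zeta)\le Vr$ for all $r$. By (V), each $f_h$ has this form after any affine standardization of $x$.

Let $\|\cdot\|_2$ be the norm of $L_2(\gamma)$, let $\varphi_a$ be the orthonormal Hermite polynomials, and let $G^{[L]}$ be the Hermite expansion of $G$ up to degree $L$. For any $\tilde\zeta$ defined jointly with $\zeta$,

$$E|G(\zeta)-G(\tilde\zeta)|\le(V+1)\big(E|\zeta-\tilde\zeta|^2\big)^{1/3},\qquad \|G-G^{[L]}\|_2^2\le(V+1)(2K/L)^{1/3}.\tag{3.1}$$

Indeed, the first expectation is at most $Vr+E|\zeta-\tilde\zeta|^2/r^2$ for every $r$. For the second bound, take $\tilde\zeta$ standard normal with correlation $1-1/L$ to $\zeta$. The Hermite expansion then gives $\|G-G^{[L]}\|_2^2\le E(G(\zeta)-G(\tilde\zeta))^2$.

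**Definition 3.1** *A law $P$ is $(k,\delta)$-normal if $|E_Pp-E_\gamma p|\le\delta\|p\|_2$ for all polynomials $p$ of degree at most $k$. To screen a set of points with cap $m$ is to find probability weights $w_i\le m$ whose weighted empirical law is $(k,\delta)$-normal.*

If $\Phi$ is the vector of the $\varphi_a$ with $1\le|a|\le k$, the requirement reads $|\sum w_i\Phi(x_i)|\le\delta$. Screening is therefore a convex quadratic program. It makes no attempt to identify the good points.

**Lemma 3.2** *Given $m$, $j$ and $\eta>0$, there are $k,\delta$ with the following property. Every orthogonal projection $t$ of a $(k,\delta)$-normal vector onto at most $m$ dimensions can be coupled with a standard normal $\tilde t$ so that $E|t-\tilde t|^j\le\eta^j$.*

**Proof:** The projection is itself $(k,\delta)$-normal. A sequence of $(k,1/k)$-normal laws in fixed dimension has all moments converging to those of $\gamma$. It therefore converges weakly, and in every Wasserstein metric. $\square$

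**Lemma 3.3** *Given $\lambda>0$ and $L$, there are $k,\delta$, depending only on $\lambda,L,K,V$, such that $|E_P(fp)-E_\gamma(fp)|\le\lambda\|p\|_2$ for every $(k,\delta)$-normal $P$ on $\mathbb R^d$ and every polynomial $p$ of degree at most $L$.*

This is a version of the known moment matching argument (Gollakota et al., 2023; Klivans et al., 2025). It reduces the bias only at the price of a larger degree $k$. The next lemma removes this price.

Let $U$ be a provisional $d\times K$ estimate with $U'U=I$. Write

$$s=U'x,\qquad x_\perp=(I-UU')x,\qquad\theta=\|(I-UU')B\|,$$

where $\|\cdot\|$ is the spectral norm. For a cube $D\subset\mathbb R^K$, let $s_D$ be its centre and let $\gamma_D$ be the law of $x\sim\gamma$ given $s\in D$.

**Lemma 3.4** *Given $\lambda>0$, there are $k,\delta,C_\lambda$, depending only on $\lambda,K,V$, with the following property. Take disjoint cubes $D$ of side $\ell$. For each let $P_D$ be a law on $\{x:s\in D\}$ under which $x_\perp$ is $(k,\delta)$-normal in the orthogonal complement of $U$. Then for each unit vector $u$ with $U'u=0$,*

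$$\sum_D\gamma(D)\Big\{|E_{P_D}f-E_{\gamma_D}f|+|\mathrm{Cov}_{P_D}(u'x,f)-\mathrm{Cov}_{\gamma_D}(u'x,f)|\Big\}\le\lambda\theta+C_\lambda\ell .$$

The defect $\lambda$ of the screening is now multiplied by the error $\theta$ of the provisional estimate. One fixed degree $k$ therefore gives a contraction, which can be iterated.

## 4 A specific procedure: ISIR

We call the procedure Iteratively Screened Inverse Regression (ISIR). It is given the slices, the numbers $\alpha,V,\tau$, a bound $K_0\ge K$, and an even integer $q\ge2$. Its constants $L,\kappa,R,k,\delta,M$ are chosen in the Appendix.

Put $N=\alpha n$ and $T=\lfloor\frac12\log_2N\rfloor$. Reserve a quarter of the sample for step 1. From the rest form disjoint batches of sizes $n_0=\lfloor n/4\rfloor$ and $n_t=\lfloor2^{t-T-2}n\rfloor$, $t=1,\dots,T$. Let $N_t=\alpha n_t$.

For unknown $(\mu,\Sigma)$ we need two published algorithms.

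- *Ivkov and Kothari (2022).* Take $n\ge d^{C(\alpha)}$ independent $N(\mu,\Sigma)$ points, of which all but $\alpha n$ are replaced arbitrarily. In time polynomial for fixed $\alpha$, one can compute a list of at most $J(\alpha)$ normal laws. With probability $0.99$, one of them is within total variation distance $1-c(\alpha)$ of $N(\mu,\Sigma)$, where $c(\alpha)>0$.
- *Grigoriev and Pasechnik (2005).* A real solution of a fixed number of quadratic equations can be found in polynomial time, if one exists.

ISIR has five steps.

1. **Standardization.** If $(\mu,\Sigma)$ is known, let the list consist of this pair. Otherwise compute the list above from the reserved data, with $\alpha/2$ in place of $\alpha$. For each entry $(\mu_j,\Sigma_j)$, replace $x$ by $\Sigma_j^{-1/2}(x-\mu_j)$ and perform steps 2 to 4. Drop an entry as soon as one of its screening problems has no solution.

2. **Start.** Screen batch 0 with cap $M/N_0$. Form the matrix $\widehat A_0$ with columns
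$$\sum_iw_iY_{ih}\{x_i\varphi_a(x_i)-\nabla\varphi_a(x_i)\},\qquad h\le H,\ |a|<L.$$
Count its singular values that are at least $\kappa$, up to a maximum of $K_0$. Let $\widehat K$ be the largest count in the list, and keep the entries that attain it. For each of them let $U_0$ consist of the leading $\widehat K$ left singular vectors. Then repeat steps 3 and 4 for $t=1,\dots,T$.

3. **Slicing and screening.** Define $s$ and $x_\perp$ from $U=U_{t-1}$. Cut $[-R,R]^{\widehat K}$ into equal cubes whose side $\ell_t$ is within a factor 2 of $(d^{2k}\log^2N/N_t)^{1/\widehat K}$. For each cube $D$, screen the vectors $x_{i\perp}$ of batch $t$ with $s_i\in D$, using the cap $M/(N_t\gamma(D))$. Let $E_D$ and $\mathrm{Cov}_D$ denote the resulting weighted moments.

4. **Principal components.** Let $\chi_0$ be a smooth cutoff, equal to one near the origin and supported in $[-1,1]^{\widehat K}$. Put $\psi_a(s)=\chi_0(s/R)\varphi_a(s)$ and $\psi_a^*(s)=s\psi_a(s)-\nabla\psi_a(s)$. Form $\widehat A_t$ with columns
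$$\sum_D\gamma(D)\big\{\psi_a(s_D)\,\mathrm{Cov}_D(x_\perp,Y_h)+E_D(Y_h)\,U\psi_a^*(s_D)\big\},\qquad h\le H,\ |a|<L.\tag{4.1}$$
Drop the entry if the $\widehat K$th singular value is below $\kappa$. Otherwise let $U_t$ consist of the leading $\widehat K$ left singular vectors.

5. **Retransformation.** For known $\Sigma$, return $\widehat B=\Sigma^{-1/2}U_T$. Otherwise put $F_j(r)=\Sigma_j^{1/2}\{U_{T,j}U_{T,j}'-(1-r^2)I\}\Sigma_j^{1/2}$ for each surviving entry $j$. Return a $d\times\widehat K$ matrix $\widehat B$ that makes all $\widehat B'F_j(r)\widehat B$ positive definite, for the smallest possible $r\in\{1/N,2/N,4/N,\dots\}$.

After rescaling $\widehat B$, the last step asks for a solution of $\widehat B'F_j(r)\widehat B=I+G_jG_j'$ with free square matrices $G_j$. This is a fixed number of quadratic equations.

The columns with $a=0$ in step 2 are proportional to the slice means of SIR. Higher Hermite moments, and conditioning on a provisional subspace, are used for normal designs by Damian et al. (2025) and Diakonikolas et al. (2025). Formula (4.1) estimates a weighted average derivative in the sense of Stoker (1986). Iterating such estimates goes back to Hristache et al. (2001).

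**Theorem 4.1** *Fix $K_0,H,V,\tau$ and $q$. There are constants $c,C$ with the property below. They depend only on these numbers if $(\mu,\Sigma)$ is known, and on $\alpha$ as well if it is not.*

*Let the data follow (1.2), with $1\le K\le K_0$, $K<d$, and conditions (V) and (S). Suppose that $N=\alpha n\ge d^C$ and $\varepsilon\le\alpha/C$. Then ISIR runs in polynomial time, and with probability at least $0.9$ we have $\widehat K=K$ and*

$$\Delta(\widehat B)\le C\left\{\sqrt{\frac dN}+\Big(\frac{d^{\,c}\log^2N}{N}\Big)^{1/K}+\Big(\frac\varepsilon\alpha\Big)^{1-1/q}\right\}.$$

*For $K=1$ the middle term may be omitted.*

The law $Q$ does not appear in the bound. For known $(\mu,\Sigma)$ and $\varepsilon=0$, only the expected number $N$ of good points matters, so $\alpha$ may tend to zero. The order $\sqrt{d/N}$ cannot be improved: it is the parametric rate of the probit model when $Q$ is a point mass at the origin.

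The exponent $C$ is not explicit, and we make no claim of practicality. The low-degree bounds of Damian et al. (2025) indicate that it must grow with the complexity of the link, even for an exactly normal design. We do not know whether the exponent $1/K$ is optimal for $K\ge3$.

## Appendix: Proofs

### Proof of Theorem 2.2

We let an oscillation of the design interact with an oscillation of the link. Paired perturbations of this kind are familiar from semiparametric lower bounds (Robins et al., 2009). Song et al. (2021) use (L)-type assumptions for periodic links.

*Two models.* We work in dimension $d+1$, with $d$ large. Write $x=(s,\tilde x)$ and $t=u'\tilde x$, and put

$$\theta=d^{-20/(1-\sigma)},\quad a=d^{10}\theta,\quad\omega=d^3-d^2/2,\quad\Gamma=\omega/\theta,\quad z=s+\theta t .$$

Fix two infinitely differentiable functions $G_0$ and $\chi$. The first equals $1/4$ on $(-\infty,-1]$ and $3/4$ on $[1,\infty)$, and has $0<G_0'\le1/2$ in between. The second takes values in $[0,1]$, equals one on $[-2,2]$, and vanishes outside $[-3,3]$. Define

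$$G_1(z)=G_0(z)+a\chi(z)\cos\Gamma z,\qquad m=\frac2a\{G_0(s)-G_0(z)\}\chi(t/d),\qquad\rho=1+m\cos\Gamma z .$$

In model $\mathcal M_0$, $x\sim\gamma$ and $P(y=1\mid x)=G_0(s)$. In model $\mathcal M_u$, $x$ has $\gamma$-density proportional to $\rho$ and $P(y=1\mid x)=G_1(z)$.

Since $|m|\le3d^{-9}$, both designs dominate $\alpha\gamma$. The Hölder constant of $G_1-G_0$ is $O(a\Gamma^\sigma)=O(d^{-7})$. Both links have $L_1$ distance at least $P(s>1)/2-o(1)>1/20$ from the constants. So both models are admissible after the direction $(1,\theta u)$ is normalized. Their directions form the angle $\arctan\theta$. An estimator as in the theorem would distinguish them with probability $0.9$.

It remains to turn the two cases of (L) into samples from $\mathcal M_u$ and $\mathcal M_0$ without knowing $u$.

*The joint density.* Put $p_1=\rho G_1(z)$, $p_0=\rho-p_1$, $\pi_1=G_0(s)$ and $\pi_0=1-G_0(s)$. Where $m\ne0$ we have $|z-s|\le1$ and $G_0(z)\neq G_0(s)$, hence $\chi(z)=1$. For $|t|\le2d$ this gives

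$$p_1=G_0(s)+\{a\chi(z)\chi(t/d)+mG_0(z)\}\cos\Gamma z+\tfrac12am\cos2\Gamma z .$$

The term without oscillation no longer involves $u$. Thus, for $|t|\le 2d$ and $y=0,1$,

$$p_y=\pi_y+\sum_{j=1}^2A_{yj}(s,t)\cos j\Gamma z .$$

The known functions $A_{yj}$ are $O(d^{-9})$ and vanish for $|t|\ge3d$. Their $t$-derivatives of each fixed order are bounded uniformly in $s$ and $d$. Write $A_{yj}(s,t)=\int\widetilde A_{yj}(s,v)e^{ivt}dv$. Then $|\widetilde A_{yj}|=O(d^{-8})$, and $|\widetilde A_{yj}|\le C_l\,d\,|v|^{-l}$ for every $l$. Restricting the integral to $|v|\le d$ causes an error smaller than any power of $1/d$.

*Changing the frequency.* Let $j\in\{1,2\}$, $|v|\le d$, and $r=(j\omega+v)/(jd^3)\in[1-1/d,1]$. Take a pair $(x^\circ,\phi)$ from (L), put $\tilde x=x^\circ/r$, and accept it with probability $\exp\{-(1-r^2)|\tilde x|^2/2\}$. The overall acceptance probability is $r^d\ge1/4$, and an accepted $\tilde x$ is standard normal.

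Let $W=e^{j^2/8}e^{ij\phi}$, so that $|W|\le2$. In the first case of (L), $E(W\mid\tilde x)=e^{i(j\omega+v)t}$. In the second case, $E(W\mid\tilde x)=0$.

*Sampling.* Draw $s\sim N(0,1)$, and draw $y\in\{0,1\}$, $j\in\{1,2\}$ and $v\in[-d,d]$ uniformly. Generate $(\tilde x,W)$ as above. Keep $(s,\tilde x,y)$ with probability

$$\pi_y+4d\,\mathrm{Re}\{\widetilde A_{yj}(s,v)e^{ij\Gamma s}W\}\in[1/5,4/5].$$

Given $(s,\tilde x,y)$, this probability has mean $\pi_y$ in the second case. In the first case its mean is $p_y$, up to the truncation error, whenever $|t|\le2d$. The Fourier transforms can be computed to any inverse polynomial accuracy. In polynomial time we therefore obtain $n$ observations whose joint law is within $o(1)$ in total variation of a sample from $\mathcal M_0$ or $\mathcal M_u$, respectively. This contradicts (L). $\square$

### Proof of Theorem 2.1

Take the two models above with $\sigma=0$, so that $\theta=d^{-20}$. It suffices to show that a rule as in the theorem gives $\Delta(\widehat\beta_w)=o_P(\theta)$ in both. Let $\beta$ be the true unit direction, and write $z=\beta'x$ and $G$ for the corresponding link. Note that $\int|G'|=O(1+a\Gamma)=O(d^{13})$.

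The design density is $1+o(1)$ times the normal one. With probability tending to one, the following three statements hold:

- the sample second moment matrix is at most $3I$;
- every slab of a suitable constant width contains at most $n/100$ points, by the Vapnik–Chervonenkis bound;
- at most $0.4n$ points have $|z|>0.9$.

On this event, for all admissible weights, the eigenvalues of $\Sigma_w$ lie between two positive constants. Moreover, two independent draws from the weighted sample have a constant probability of giving values of $z$ in $[-0.9,0.9]$ that are a constant distance apart. Since $G_0$ is increasing there and nondecreasing everywhere, and $G=G_0+o(1)$ uniformly, $\mathrm{Cov}_w(z,G(z))$ is bounded below by a positive constant.

Let $b_c=\Sigma_w^{-1}\mathrm{Cov}_w(x,1\{z>c\})$. Then $|b_c|=O(1)$, and

$$\widehat\beta_w=\int_{-3}^3G'(c)\,b_c\,dc+O_P(\sqrt{d/n}).$$

The weights do not depend on the responses, so the assumed guarantee applies to every $b_c$ with the same weights. The component of $\widehat\beta_w$ orthogonal to $\beta$ is therefore $O_P(d^{13-40}+d^{-24})=o_P(\theta)$. Finally, $\beta'\Sigma_w\widehat\beta_w=\mathrm{Cov}_w(z,y)$ shows that $|\widehat\beta_w|$ stays away from zero. $\square$

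### Proof of Lemma 3.3

Let $\|p\|_2=1$. By (3.1), choose $L_1$ such that $\pi=G^{[L_1]}$ has $\|G-\pi\|_2\le\lambda/8$. By Lemma 3.2, couple $z=B'x$ under $P$ with $\zeta$ at distance $\eta$ in $L_{2L_1}$.

By (3.1), $E(G(z)-G(\zeta))^2\le(V+1)\eta^{2/3}$. As $\|\pi\|_2\le1$, Hölder's inequality gives $E(\pi(z)-\pi(\zeta))^2\le C(K,L_1)\eta^2$. For small $\eta$ it follows that $E_P(G(z)-\pi(z))^2\le(\lambda/4)^2$.

Gaussian hypercontractivity states that $\|p\|_4\le3^{\deg(p)/2}\|p\|_2$. For $k\ge2(L+L_1)$ and small $\delta$ it yields $E_Pp^2\le2$ and $|E_P(\pi p)-E_\gamma(\pi p)|\le\lambda/4$. By the Cauchy–Schwarz inequality, the difference in the lemma is at most $\sqrt2\lambda/4+\lambda/4+\lambda/8<\lambda$. $\square$

### Proof of Lemma 3.4

Here $C$ depends only on $K$. Let $t$ be the projection of $x$ onto the span of $u$ and the columns of $(I-UU')B$. This space is orthogonal to $U$ and has dimension at most $K+1$. We have $B'x=B'Us+B't$ and $|B't|\le\theta|t|$.

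Fix $\eta\in(0,1)$ and put $\vartheta=\theta+\sqrt K\ell/\eta$. By Lemma 3.2, for suitable $k,\delta$ we can couple $X\sim P_D$ and $\widetilde X\sim\gamma_D$ so that their projections satisfy $E|t-\tilde t|^8\le\eta^8$. With $z_D=B'Us_D$,

$$|B'X-B'\widetilde X|\le\vartheta(\eta+|t-\tilde t|),\qquad|B'x-z_D|\le\vartheta(1+|t|)\quad\text{whenever }s\in D .\tag{A.1}$$

We first bound the variation of $f$ over each cube. Let $e_D=\sum_{j\ge1}j^{-3}\,\mathrm{osc}_{j\vartheta}G(z_D)$. Taking $j=\lfloor|t|\rfloor+2$ gives

$$|f(x)-G(z_D)|\le e_D(2+|t|)^3\qquad(s\in D).\tag{A.2}$$

With probability at least $1/2$ we have $|\tilde t|^2\le2K+2$. In that case $\mathrm{osc}_{j\vartheta}G(z_D)\le\mathrm{osc}_{(j+C)\vartheta}G(B'\widetilde X)$. Since $\sum_D\gamma(D)\gamma_D\le\gamma$, it follows that $\sum_D\gamma(D)\,\mathrm{osc}_{j\vartheta}G(z_D)\le2V(j+C)\vartheta$. Hence

$$\sum_D\gamma(D)e_D\le CV\vartheta .\tag{A.3}$$

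Put $\xi=u'X-Eu'X$ and $\tilde\xi=u'\widetilde X$. Both have mean zero, and their distance in $L_8$ is at most $2\eta$. The difference of the covariances equals

$$E[(f(X)-f(\widetilde X))\xi]+E[(f(\widetilde X)-G(z_D))(\xi-\tilde\xi)].$$

By (A.2), the second term is at most $C\eta e_D$ in absolute value. The first term and the difference of the means are together bounded by

$$b_D=E\big[|f(X)-f(\widetilde X)|(1+|\xi|)\big].$$

Consider the event $\{|t-\tilde t|\le\eta^{1/2},\ |\xi|\le\eta^{-1/4}\}$. Its complement has probability at most $C\eta^2$. On the event use (A.1). On the complement use (A.2) and Hölder's inequality with exponents $8/3$, $8$ and $2$. The result is

$$b_D\le2\eta^{-1/4}E\,\mathrm{osc}_{3\eta^{1/2}\vartheta}G(B'\widetilde X)+C\eta e_D .$$

Multiply by $\gamma(D)$ and sum. By the oscillation condition and (A.3), the left side in the lemma is at most $CV\eta^{1/4}\vartheta$. Choose $\eta$ with $CV\eta^{1/4}\le\lambda$. $\square$

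### Proof of Theorem 4.1

The running time is clear from the construction. Condition on the list. With probability at least $0.98$ it contains an entry within total variation distance $1-c_0$ of $N(\mu,\Sigma)$. We call it the *good entry*. For known parameters, $c_0=1$ and the list has length one. In what follows, constants depend on $\alpha$ only through $c_0$ and the length of the list. Since $d\ge2$, the condition $N\ge d^C$ lets us take $N$ larger than any constant.

For each entry we use its standardized coordinates, with $B$ orthonormal. Let $\theta_t$ be the value of $\theta$ for $U_t$.

**(i) The good entry.** In its coordinates the good points have a law $P_*=N(\nu,S)$. The Hellinger affinity of $P_*$ and $\gamma$ is at least $c_0$. In terms of the eigenvalues $l_j$ of $S$ it equals

$$\prod_j\Big(\frac{2\sqrt{l_j}}{1+l_j}\Big)^{1/2}\exp\{-\nu'(I+S)^{-1}\nu/4\}.$$

Every factor is at most one. Hence $\|S\|$, $\|S^{-1}\|$, $\sum(l_j-1)^2$ and $|\nu|$ are bounded. With $\Lambda=d\gamma/dP_*$, the quadratic polynomial $\log\Lambda$ therefore has bounded second moment under both laws. This has two consequences.

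First, $E_{P_*}F\le e^mE_\gamma F+C/m^2$ for $0\le F\le1$ and $m>0$. In (S) we may clip $G$ to $[0,1]$. So (S) holds under $\gamma$ with a constant $\tau_1>0$.

Second, for any $U$, the function $E_\gamma(\log^2\Lambda\mid s)$ is a nonnegative polynomial of degree at most four on $\mathbb R^K$ with bounded mean. It is thus bounded on $[-R,R]^K$. For every cube $D$ in this box and every $m>1$,

$$\gamma_D(\Lambda>m)\le C_R/\log^2m .\tag{A.4}$$

**(ii) The population matrices.** Let $A_0$ and $A(U)$ have the columns

$$E_\gamma[f_h(x)\{x\varphi_a(x)-\nabla\varphi_a(x)\}]\qquad\text{and}\qquad E_\gamma[f_h(x)\{x\psi_a(s)-U\nabla\psi_a(s)\}],$$

respectively. For every entry these columns lie in $\mathcal B$. To see this, integrate by parts in a direction orthogonal to $\mathcal B$, along which $f_h$ is constant.

If $A$ has columns in $\mathcal B$ and the $K$th singular value of $\widehat A$ is at least $\kappa$, then the singular value decomposition shows that the leading $K$ left singular vectors of $\widehat A$ satisfy

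$$\theta\le\|\widehat A-A\|/\kappa .\tag{A.5}$$

Now consider the good entry. By (3.1), choose $L$ with $\|f_h-f_h^{[L]}\|_2\le\tau_1/2$, and put $\kappa=\tau_1/8$. For a unit vector $v\in\mathcal B$,

$$|A_0'v|^2=\sum_h\|\partial_vf_h^{[L]}\|_2^2\ge(\tau_1/2)^2,$$

by (S) and the Gaussian Poincaré inequality along $v$. The $K$th singular value of $A_0$ is thus at least $4\kappa$.

Given $U$, choose an orthogonal matrix $O$ with $\|B-UO\|\le2\theta$. Let $\tilde f_h$ be $f_h$ with $B$ replaced by $UO$. By (3.1), $\|f_h-\tilde f_h\|_2^2\le C\theta^{2/3}$. With $\tilde f_h$ in place of $f_h$, the columns of $A(U)$ become $UE_\gamma[\tilde f_h\psi_a^*(s)]$.

As $R\to\infty$, $\psi_a^*$ tends to $s\varphi_a-\nabla\varphi_a$ in $L_2(\gamma)$. These columns then converge, uniformly in the link, to a matrix with the same nonzero singular values as $A_0$. We can therefore fix $R$, and then $\theta_*\in(0,1/2]$, such that

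$$\text{the }K\text{th singular value of }A(U)\text{ is at least }2\kappa\text{ whenever }\theta\le\theta_* .\tag{A.6}$$

**(iii) The errors, for any entry.** Let $\lambda>0$ be as fixed below. Choose $k,\delta$ so that Lemmas 3.3 and 3.4 hold. Require also that, under every $(k,\delta)$-normal law, $Ep^2\le2\|p\|_2^2$ for degrees up to $L$, and $E|u'x|^q\le C_q$ for unit vectors $u$.

Let $o_t$ be the number of gross outliers in batch $t$. Condition on the earlier batches and on the design points and types in batch $t$. The weights are then fixed. Except at the gross outliers, the residuals $Y_{ih}-f_h(x_i)$ are centred, bounded by one, and independent over $i$.

For the start, use $x_j\varphi_a-\partial_j\varphi_a=\sqrt{a_j+1}\,\varphi_{a+e_j}$, where $e_j$ is the $j$th unit multi-index. It gives

$$\|\widehat A_0-A_0\|^2\le L\sum_h\sup_p\Big(\sum_iw_iY_{ih}p(x_i)-E_\gamma f_hp\Big)^2,$$

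where $p$ has degree at most $L$ and $\|p\|_2=1$. Split $Y_{ih}$ into $f_h(x_i)$ and the residual. Apply Lemma 3.3 to the first part, a variance bound to the centred residuals, and the Cauchy–Schwarz inequality to the gross outliers. We obtain

$$\|\widehat A_0-A_0\|\le\sqrt{LH}\,\lambda+r_0,\qquad r_0=Z_0+C(o_0/N_0)^{1/2},\qquad EZ_0^2\le Cd^{2L}/N .\tag{A.7}$$

For $t\ge1$, a column of $A(U)$ equals $E_\gamma[f_h\{\psi_a(s)x_\perp+U\psi_a^*(s)\}]$. The functions $\psi_a,\psi_a^*$ are bounded and Lipschitz, and vanish outside the box. Replacing $s$ by $s_D$ in them changes the column by at most $C\ell_t$. The result is (4.1) with $\gamma_D$ and $f_h$ in place of the weighted sample and $Y_h$. By Lemma 3.4, passing from $\gamma_D$ to the weighted sample changes the whole matrix by at most $C_1\lambda\theta_{t-1}+C\ell_t$. Here $C_1$ depends only on $K_0,H,L,R$.

What remains of a column is $\sum_iW_i(Y_{ih}-f_h(x_i))v_i$, where for $s_i\in D$,

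$$W_i=\gamma(D)w_i\le M/N_t,\qquad v_i=\psi_a(s_D)(x_{i\perp}-E_Dx_\perp)+U\psi_a^*(s_D).$$

Screening guarantees $\sum W_i|v_i|^2\le Cd$ and $\sum W_i|u'v_i|^q\le C$ for unit vectors $u$. The centred residuals therefore contribute a term of mean square at most $Cd/N_t$. By Hölder's inequality, the gross outliers contribute at most $C(o_t/N_t)^{1-1/q}$. Altogether,

$$\|\widehat A_t-A(U_{t-1})\|\le C_1\lambda\theta_{t-1}+r_t,\qquad r_t=C\ell_t+Z_t+C(o_t/N_t)^{1-1/q},\qquad EZ_t^2\le Cd/N_t .\tag{A.8}$$

We set $Z_t=0$ if the entry has been dropped before the matrix is formed or, for $t\ge1$, if $\widehat K\ne K$.

Now fix $\lambda$ so that $\sqrt{LH}\,\lambda\le\kappa\theta_*/2$ and $C_1\lambda\le\kappa/4$. This determines $k$ and $\delta$. The constant $M$, chosen next, enters only the terms $r_t$.

**(iv) The screening problems of the good entry are solvable.** Condition on $U_{t-1}$, which is independent of batch $t$, and fix a cube $D$. Let $m\le d^{2k}$ be the length of $\Phi$. Put $\delta_1=\delta^2/64$ and

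$$\mathcal E=\{\Lambda\le M/4,\ |\Phi(x_\perp)|^2\le m/\delta_1\}.$$

By (A.4) and Markov's inequality, $\gamma_D(\mathcal E^c)\le2\delta_1$ for a suitable constant $M$. Let $\omega_i=\Lambda(x_i)$ if observation $i$ is good, $s_i\in D$ and $x_i\in\mathcal E$. Let $\omega_i=0$ otherwise. With $N_D=N_t\gamma(D)$,

$$E\sum\omega_i\ge N_D/2,\qquad\Big|E\sum\omega_i\Phi(x_{i\perp})\Big|=N_D\,|E_{\gamma_D}(\Phi1_{\mathcal E^c})|\le N_D\sqrt{2\delta_1}.$$

The last step is Bessel's inequality.

Each coordinate of these sums has variance at most $MN_D$ and summands bounded by $M\sqrt{m/\delta_1}$. By Bernstein's inequality, outside an event of probability $2(m+1)\exp\{-N_D/(Cm)\}$,

$$\sum\omega_i\ge N_D/4,\qquad\Big|\sum\omega_i\Phi(x_{i\perp})\Big|\le2\sqrt{\delta_1}\,N_D .$$

The weights $\omega_i/\sum_j\omega_j$ then solve the screening problem.

The choice of $\ell_t$ gives $N_D\ge m\log^2N/C$. A union bound over all cubes and rounds shows that the probability of any failure is at most $0.005$. The same argument applies to batch 0, with the whole space as the only cube and $x_\perp=x$.

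**(v) Conclusion.** We have $N_t\ge\sqrt N/4$, and the $N_t$ grow geometrically for $t\ge1$. The ratio $o_t/N_t$ has mean $\varepsilon/\alpha$ and variance at most $1/N_t$. Take the constant $C$ of the theorem large. By Chebyshev's inequality, with probability $0.99$ we then have $r_t\le\kappa\theta_*/2$ for all $t\ge0$ and all entries. Assume this, together with the solvability in (iv).

By (A.7), $\|\widehat A_0-A_0\|\le\kappa\theta_*<\kappa$ for every entry that is screened successfully. Since $A_0$ has rank at most $K$, no entry counts more than $K$ singular values. The good entry counts exactly $K$. Hence $\widehat K=K$, and $\theta_0\le\theta_*$ by (A.5).

Suppose that the good entry has $\theta_{t-1}\le\theta_*$. Then (A.8) gives $\|\widehat A_t-A(U_{t-1})\|\le\kappa\theta_*$. By (A.6) the entry is not dropped, and by (A.5) it has $\theta_t\le\theta_*$. So the good entry survives.

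For every surviving entry, (A.5) and (A.8) give $\theta_t\le\theta_{t-1}/4+r_t/\kappa$, and hence

$$\theta_T\le4^{-T}+\kappa^{-1}\sum_{t=1}^T4^{t-T}r_t .$$

Let $b$ be the expression in braces in the theorem, with $c=2k$. Then $4^{-T}\le4/N$ and $Er_t\le C2^{T-t}b$. The list has bounded length. By Markov's inequality, outside a further event of probability $0.05$, all surviving entries have $\theta_T\le Cb$. This proves the bound for known $(\mu,\Sigma)$.

For unknown parameters, positive definiteness of $\widehat B'F_j(r)\widehat B$ has a geometric meaning. In the inner product of $\Sigma_j$, the largest angle between the span of $\widehat B$ and the estimate of entry $j$ has sine less than $r$. The true $B$ satisfies all these conditions once $r>\max_j\theta_{T,j}$. So step 5 stops at some $r\le Cb$. By the triangle inequality, $\widehat B$ is within $Cb$ of $\mathcal B$ in the inner product of the good entry. By (i), passing to the inner product of $\Sigma$ costs only the bounded factor $(\|S\|\,\|S^{-1}\|)^{1/2}$.

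The exceptional probabilities add up to less than $0.1$. Finally, for $K=1$ and large $C$, the condition $N\ge d^C$ implies $d^{2k}\log^2N/N\le\sqrt{d/N}$. $\square$
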